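# Which Learning Speeds Guarantee Competition? A Characterization by Luce's Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banchio and Mantegazza showed that reinforcement learners abandon dominated actions if they learn about all actions at the same speed. We replace this sufficient condition with an exact one. With at least three actions, a reinforcer that treats actions symmetrically abandons dominated actions in every game if and only if its relative learning speeds satisfy Luce's independence of irrelevant alternatives. The result concerns the stochastic algorithm itself. When the condition fails, a strictly dominated action can be the learner's favorite in almost every period. For Q-learners this happens on open sets of games and initial conditions in which all opponents are also Q-learners.

As a consequence, counterfactual feedback is not needed: ordinary Boltzmann Q-learning abandons dominated actions after seeing only its own payoffs. Giving it partial counterfactual feedback destroys this guarantee.

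**Keywords:** Algorithmic Collusion, Q-learning, Dominated Strategies, Luce's Axiom

**JEL Classification Codes:** C73, D47, D83, L41

## 1 Introduction

Pricing algorithms can learn to keep prices high without being told to (Calvano et al. (2020), Asker et al. (2022)). A regulator or a platform would therefore like to know which algorithms can be trusted. A minimal requirement is that an algorithm eventually stop favoring an action that is worse than another no matter what its rivals do.

Banchio and Mantegazza (2022) trace failures of this requirement to a *coordination bias*, which arises because rarely played actions are reassessed slowly. Their main results, Theorems 2 and 3, state that in a continuous-time approximation, algorithms with equal learning speeds across actions find dominant strategies and carry out iterated elimination. Their Proposition 3 shows that some unequal speeds fail. This leaves open most algorithms that learn from their own payoffs, since these learn faster about the actions they play more often.

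In this paper we determine exactly which speeds meet the requirement. Speeds may be as unequal as one likes, provided that the ratio of the speeds of two actions does not depend on the estimate of any third action. This is the independence axiom of Luce (1959), imposed on learning instead of choice.

Theorem 1 shows that the condition is sufficient against arbitrary opponents, both in continuous time and for the stochastic algorithm. Theorem 2 shows that it is necessary: any violation, however small, allows an opponent in some game to keep a strictly dominated action on top almost all the time. Theorem 3 shows that for Q-learners no sophisticated opponent is needed. Other Q-learners produce the same outcome, and for common smooth policies these can be copies of the learner herself.

These results change the advice for market design. Boltzmann Q-learning meets the requirement with no counterfactual feedback and with full counterfactual feedback. It fails at every intermediate weight on counterfactuals.

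Section 2 sets up the model and Section 3 explains the idea in an example. Section 4 states the characterization, and Section 5 applies it to exploration and feedback. The longer proofs are in Appendix A.

### 1.1 Literature Review

The closest work is Banchio and Mantegazza (2022) and its revision, Banchio and Mantegazza (2023), from which we take the notions of reinforcer and relative learning speed. Xu and Zhao (2026) prove that synchronous updating yields competition in Bertrand-style games. They also show that Nash play is the stochastically stable outcome of $\varepsilon$-greedy learning in those games as $\varepsilon\to0$. Leslie and Collins (2005) and Kaisers and Tuyls (2010) equalize speeds by dividing updates by choice probabilities. Our condition covers equal speeds, however they are obtained, and identifies all the other speeds that work.

Bichler et al. (2024) obtain iterated elimination for mean-based learners. Nisan and Zerah (2026) extend it to a wider class, defined by the property of avoiding empirically dominated actions. We ask which value-based update rules have a property of this kind in the first place.

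For Boltzmann Q-learning, Goll et al. (2025) find in a deterministic model of the Prisoner's Dilemma that cooperation is a long transient, which may be followed by oscillations. We prove that a preference for a dominated action is transient in every game, and we bound its long-run frequency whether or not play converges. Dolgopolov (2024) shows that cooperation can be stochastically stable when the temperature vanishes at a fixed step size. We fix the policy and take small steps, so there is no conflict.

Our positive argument is related to the comparison of scores in Mertikopoulos and Sandholm (2016). Our negative results are in the spirit of Hofbauer and Sandholm (2011), who prove survival of dominated strategies under a broad class of evolutionary dynamics. The proofs borrow two ideas from elsewhere. One is that loops can circumvent a non-integrable constraint on velocities (Carathéodory (1909), Chow (1939)). The other is that networks of simple units can imitate a dynamical system (Funahashi and Nakamura (1993)).

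## 2 Model

### 2.1 Adaptive Algorithms

Alice repeatedly plays a finite game. Her action set $A$ has $d$ elements, her opponents' profiles form a set $Y$, and her payoff is $u(a,y)$. Dominance always means dominance by a pure action. All maps are Borel, and $\|\cdot\|$ is the maximum norm.

Alice holds estimates $\theta_k\in\mathbb R^A$ in period $k$. An action is *greedy* if its estimate is maximal. She draws her action $a_k$ from a policy $\sigma(\theta_k)$. Independently, given the past, her opponents draw $y_k$ from a distribution $p_k$ that may depend on the entire history, including $\theta_k$.

**Definition 1.** Alice is a *reinforcer* if, for each $a\in A$,
$$\theta^a_{k+1}=\theta^a_k+\eta_k\,m^a(a_k,\theta_k)\big[U(\theta^a_k,u(a,y_k))+V(\theta_k)\big].$$
The steps $\eta_k\in(0,1]$ are deterministic and the weights $m^a$ lie in $[0,1]$. The function $V$ is continuous. The function $U$ is $L$-Lipschitz, nonincreasing in its first argument and strictly increasing in its second.

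**Example 1.** A *Q-learner* has $U(x,r)=r-x$ and $V(\theta)=\gamma\max_c\theta^c$ with $\gamma\in[0,1)$, and her weights $m^a(c)$ do not depend on $\theta$. She is *asynchronous* if $m^a(c)=\mathbf 1\{a=c\}$ and *synchronous* if $m\equiv1$. Her policy is *Boltzmann* if $\sigma^a(\theta)$ is proportional to $e^{\beta\theta^a}$ for some $\beta>0$.

The *speed* of action $a$ is
$$\alpha^a(\theta)=\sum_c\sigma^c(\theta)\,m^a(c,\theta),$$
and its *relative speed* is $\alpha^a/\sum_c\alpha^c$. We maintain the following assumption throughout.

**Assumption A1.** Speeds are bounded away from zero on bounded sets. For each game and initial vector there is a compact interval $I$ such that the estimates stay in the interior of $I^A$, whatever the steps and the play.

The second part is automatic for Q-learners, whose estimates never exceed $\max\{\|\theta_0\|,\max|u|/(1-\gamma)\}$ in norm.

**Definition 2.** Alice has *Luce speeds* if
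$$\alpha^a(\theta)=\lambda(\theta)f(\theta^a)\qquad\text{for all }a,\theta,$$
for some positive function $\lambda$ and some continuous positive function $f$.

Equal speeds are the case $f\equiv1$. Asynchronous Boltzmann Q-learning is the case $f(x)=e^{\beta x}$.

The next assumption is used only for necessity. A vector is *tie-free* if its entries are distinct.

**Assumption A2.** Each $U(x,\cdot)$ maps onto $\mathbb R$. Permuting the entries of $\theta$ permutes those of $\alpha(\theta)$ in the same way. The map $\alpha$ is continuous at tie-free vectors, and at any other vector its value is a convex combination of limits from tie-free vectors.

Q-learners with Boltzmann or $\varepsilon$-greedy policies, symmetric weights and uniform tie-breaking satisfy A2.

Steps are *vanishing* if $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. They are *slowly vanishing* if in addition they are nonincreasing and $k\eta_k\to\infty$. An example is $\eta_k=(k+k_0)^{-2/3}$.

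### 2.2 Approximation in Continuous Time

The *drift* of a variable is its expected increment given the past, divided by $\eta_k$. The drift of $\theta^a$ is
$$\Phi^a(\theta,p)=\alpha^a(\theta)z^a(\theta,p),\qquad z^a(\theta,p)=\sum_yp(y)\,U(\theta^a,u(a,y))+V(\theta).\tag{1}$$
A *fluid path* is an absolutely continuous solution of $\dot\theta=\Phi(\theta,p_t)$ in the interior of $I^A$. At discontinuities we allow any convex combination of limits of nearby drifts, as in Filippov (1988). The reinforcers of Banchio and Mantegazza (2022) correspond to $V=0$.

## 3 An Illustrative Example

Consider the Prisoner's Dilemma of Banchio and Mantegazza (2022). Action $C$ pays $2g$ against $C$ and $g$ against $D$. Action $D$ pays $2+g$ and $2$. Here $1<g<2$, so defecting always gains $2-g$.

Let Alice be an asynchronous Boltzmann Q-learner. Write $S=e^{\beta\theta^C}+e^{\beta\theta^D}$, and let $r^a_t$ be the expected payoff of $a$. Her fluid path solves
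$$\dot\theta^a=\frac{e^{\beta\theta^a}}{S}\big(r^a_t-\theta^a+\gamma\max\theta\big).$$
Her speeds can be very unequal, and $\theta^C-\theta^D$ can grow for a while. Now measure each estimate on the scale $-e^{-\beta x}/\beta$. The difference on this scale, $W=(e^{-\beta\theta^D}-e^{-\beta\theta^C})/\beta$, satisfies
$$\dot W=-\frac{(2-g)+(\theta^C-\theta^D)}{S}.$$
The opponent's play and the discount factor have both dropped out. While Alice prefers $C$, the quantity $W$ falls at a rate bounded away from zero. She therefore comes to prefer $D$ and never switches back.

Compare an asynchronous $\varepsilon$-greedy learner with a third action. While $C$ is greedy, a rise in all payoffs lifts $\theta^C$ much more than $\theta^D$. While the third action is greedy, a fall in all payoffs lowers the two at about the same rate. Alternating the two phases pushes $\theta^C$ above $\theta^D$ again and again. What makes this possible is that the third estimate affects the ratio $\alpha^C/\alpha^D$. We now show that every such dependence can be exploited, and that nothing else can.

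## 4 Main Results

### 4.1 Speed of Learning

Let $\mathcal P$ be a set of distributions on $Y$. We say that $b$ *dominates $a$ on $\mathcal P$* if there is $\Delta>0$ such that
$$\sum_yp(y)\big[U(x,u(b,y))-U(x,u(a,y))\big]\ge\Delta\qquad\text{for all }x\in I,\ p\in\mathcal P.\tag{2}$$
Strict dominance gives (2) for the set of all distributions. Weak dominance gives (2) for the distributions with $\min_yp(y)\ge\chi>0$, which is the thickness assumption of Banchio and Mantegazza (2022).

**Theorem 1.** *Let Alice have Luce speeds, and let $b$ dominate $a$ on $\mathcal P$. There is a constant $C$, independent of the opponents' strategies, such that the following hold.*

1. *On every fluid path with opponents' play in $\mathcal P$, we have $\theta^b(t)>\theta^a(t)$ for all $t\ge C$.*
2. *With vanishing steps, almost surely on the event that $p_k\in\mathcal P$ for all large $k$, we have $\theta^b_k>\theta^a_k$ for all large $k$.*
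3. *With a constant step $\eta\le1/C$ and $p_k\in\mathcal P$ for all $k$,*
$$\mathbb P(\theta^a_k\ge\theta^b_k)\le Ce^{-1/(C\eta)}\qquad\text{for all }k\ge C/\eta .$$

Theorem 2 of Banchio and Mantegazza (2022) is part 1 with $f\equiv1$ and $b$ a dominant action. Their result on iterated elimination extends as well, with exploration held at a fixed level.

**Corollary 1.** *Let every player be a reinforcer with Luce speeds and vanishing steps, whose policy puts probability at most $\varepsilon$ on non-greedy actions. Let $\varepsilon$ be below a positive threshold that depends only on the game and on the players' functions $U$ and intervals $I$. Then almost surely, from some period on, all greedy actions survive iterated elimination of strictly dominated actions.*

We turn to the converse.

**Definition 3.** Alice is *immune* if, almost surely, no strictly dominated action is greedy infinitely often. This is required for every finite game in which her action set is $A$, every initial vector, all vanishing steps and all opponents' strategies.

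**Definition 4.** Given a game, opponents and an initial condition, Alice is *$\delta$-captured* if some strictly dominated action $a$ has the following property. For all slowly vanishing steps with $\sum\eta_k^2$ small enough, with probability at least $1-\delta$, the periods in which $a$ is her only greedy action have lower density at least $1-\delta$.

**Theorem 2.** *Let $d\ge3$ and assume A2. Alice is immune if and only if she has Luce speeds. If she does not, then for every $\delta\in(0,1)$ there is a two-player game in which an opponent can $\delta$-capture her from a nonempty open set of initial vectors.*

**Outline of the proof.** If the speeds are not Luce, the ratio $\alpha^a/\alpha^b$ can be changed by moving the other estimates. We raise $\theta^a$ and $\theta^b$ where the ratio is high and lower them where it is low. This gives a closed loop along which $b$ always receives better news than $a$, although $a$ stays ahead. When the loop is traversed quickly, better news means a higher payoff. The opponent picks payoff vectors that keep Alice near the loop.

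With two actions there is no third estimate, and continuity is enough.

**Proposition 1.** *Let $A=\{a,b\}$. If $\alpha^a/\alpha^b$ is continuous and equals one when $\theta^a=\theta^b$, then Theorem 1 holds without Luce speeds.*

The cooperative steady state of Banchio and Mantegazza (2022) thus depends on the jump of the $\varepsilon$-greedy policy at a tie. Any continuous symmetric smoothing of that jump removes it from the fluid model.

### 4.2 Algorithmic Opponents

The opponent in Theorem 2 tracks Alice's estimates. One might hope that the failure disappears when all players are simple learners. It does not.

Call a Q-learner with policy $\tilde\sigma$ *responsive* if there are a vector $q$ with a unique greedy action and a non-greedy action $j$ such that $\tilde\sigma$ is differentiable at $q$ and $\partial\tilde\sigma^j/\partial\theta^j(q)\ne0$. Boltzmann policies are responsive, and so are their mixtures with uniform exploration.

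**Theorem 3.** *Let Alice be a Q-learner with $d\ge3$ who satisfies A2 and does not have Luce speeds. Fix any responsive Q-learner satisfying A1, and fix $\delta\in(0,1)$. Let all opponents run independent copies of that learner, with the same steps as Alice. For some number of opponents, Alice is $\delta$-captured on a nonempty open set of games and initial estimates.*

The opponents may be synchronous Boltzmann learners, each of whom is immune. If Alice is responsive, they may instead be copies of her. For responsive Q-learners, Luce speeds are therefore necessary even in self-play.

## 5 Application

### 5.1 Exploration

Common policies depend only on differences between estimates. For these the characterization leaves a single family.

**Corollary 2.** *Let $d\ge3$, assume A2, and suppose that adding a constant to all estimates leaves relative speeds unchanged. Alice is immune if and only if her relative speeds are $e^{\beta\theta^a}/\sum_ce^{\beta\theta^c}$ for some $\beta\in\mathbb R$. If her relative speeds have a positive lower bound on $\mathbb R^A$, she is immune if and only if they are equal.*

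**Proof.** For Luce speeds, invariance means $f(x+t)/f(t)=f(x)/f(0)$. The continuous solutions are $f(x)=f(0)e^{\beta x}$. A positive lower bound forces $\beta=0$. Now apply Theorem 2. ∎

Asynchronous Boltzmann Q-learning is thus immune, and it loses immunity when mixed with uniform exploration at any rate $\varepsilon\in(0,1)$. Since a Boltzmann learner keeps playing non-greedy actions, we also bound her actual play. Let $n_k(a)$ count the plays of $a$ in the first $k$ periods.

**Proposition 2.** *Let Alice be an asynchronous Boltzmann Q-learner with slowly vanishing steps, and let $u(b,y)-u(a,y)\ge\Delta>0$ for all $y$. For every $\gamma$ and against all opponents, almost surely*
$$\limsup_{k\to\infty}\frac{n_k(a)-e^{-\beta\Delta}\,n_k(b)}{k}\le0 .$$

The factor $e^{-\beta\Delta}$ is the odds ratio of a logit player who knows that the payoff gap is $\Delta$. It is attained when payoffs are constant and differ by $\Delta$, because the estimates then converge to the true values (Watkins and Dayan (1992)). In the game of Section 3, Alice's long-run rate of cooperation is at most $1/(1+e^{\beta(2-g)})$.

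### 5.2 Feedback

Banchio and Mantegazza (2022) augment the VCG mechanism with personalized prices so that bidders can compute counterfactuals. Suppose instead that bidders are asynchronous Boltzmann Q-learners with vanishing steps and finite sets of reports that include the truth. Their estimates are bounded, so thickness holds. By Theorem 1, in the unmodified mechanism every greedy report is eventually truthful or payoff-equivalent to the truthful report.

Partial feedback can remove the guarantee of immunity. Let a Boltzmann Q-learner with $d\ge3$ update the action she played with weight one and the others with weight $\mu$. Her speeds are $\mu+(1-\mu)\sigma^a$. By Corollary 2 she is immune exactly when $\mu\in\{0,1\}$. By Theorem 3, at every $\mu\in(0,1)$ she can be captured by copies of herself.

## 6 Conclusion

Unequal learning speeds do not by themselves keep dominated actions on top. With three or more actions, the cause is a dependence of the relative speed of two actions on the estimate of a third. This can be checked from the algorithm alone, without knowing the market.

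The characterization concerns guarantees over all games. The games we construct may have large payoffs and many players, so a rule without Luce speeds may behave well in a particular market. We do not claim that Luce speeds are necessary for the weaker goal of finding an action that dominates all others. Finally, for Boltzmann learners our bound on the transient grows exponentially with $\beta|I|$, so counterfactual feedback may still be valuable for speeding up learning.

## Appendix A

We first collect standard drift arguments in the form we need. None requires the drift to be continuous.

Let $X_{k+1}=X_k+\eta_kG_{k+1}$ be an adapted process in a Euclidean space, where one coordinate may be taken modulo one. Let $\Omega$ be compact, and suppose $G_{k+1}$ is uniformly bounded when $X_k\in\Omega$. Write $\Phi_k$ for the drift. If $h$ is $C^1$ near $\Omega$, $X_k\in\Omega$ and $\eta_k$ is small, then
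$$h(X_{k+1})-h(X_k)=\eta_k\big[\nabla h(X_k)\cdot\Phi_k+N_{k+1}+o(1)\big].\tag{3}$$
Here $N_{k+1}=\nabla h(X_k)\cdot(G_{k+1}-\Phi_k)$ is a bounded martingale difference, which we set to zero when $X_k\notin\Omega$. The term $o(1)$ tends to zero uniformly with $\eta_k$. We refer to $\nabla h\cdot\Phi_k$ as the drift of $h$. For $\kappa>0$, consider the condition
$$\nabla h(X_k)\cdot\Phi_k\le-\kappa\quad\text{whenever }X_k\in\Omega\text{ and }h(X_k)\ge-\kappa.\tag{4}$$
We call $\Omega$ a *trap* if it is the subset of an open set defined by finitely many $C^1$ inequalities $h_i\le0$, each satisfying (4) in all periods.

**Lemma 1.**

(a) *Let $X_k\in\Omega$ always and let steps be vanishing. Almost surely, if (4) holds for all large $k$, then $\limsup h(X_k)\le-\kappa$.*

(b) *Let $X_k\in\Omega$ and (4) hold always. There is $C$ such that, for constant steps $\eta\le1/C$ and all $k\ge C/\eta$, we have $\mathbb P(h(X_k)\ge0)\le Ce^{-1/(C\eta)}$.*

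(c) *Let $\Omega$ be a trap with $h_i(X_0)<0$ for all $i$. The probability of ever leaving $\Omega$ tends to zero with $\sum\eta_k^2$.*

(d) *Let steps be slowly vanishing and let $h$ be any $C^1$ function near $\Omega$. Almost surely, if $X_k\in\Omega$ for all $k\ge l$, then $\frac1n\sum_{k=l}^{n-1}\nabla h(X_k)\cdot\Phi_k\to0$.*

**Proof.** (a) The martingale $\sum\eta_kN_{k+1}$ converges almost surely. Since $\sum\eta_k=\infty$, (3) and (4) imply that $h(X_k)<-\kappa$ infinitely often. For large $n$, let $l$ be the last such time before $n$. Then
$$h(X_n)\le-\kappa+O(\eta_l)+\sum_{l<k<n}\eta_kN_{k+1}.\tag{5}$$
The last two terms tend to zero as $n\to\infty$.

(b) We follow Hajek (1982). Take $\eta$ so small that the error in (3) is at most $\kappa/2$. Take $B\ge\kappa$ such that the increments of $h$ are at most $B\eta$ in absolute value. Put $\mu=\kappa/(4B^2)$ and $E_k=\exp(\mu h(X_k)/\eta)$.

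If $h(X_k)\ge-\kappa$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ bounds the conditional mean of $E_{k+1}$ by $(1-\mu\kappa/4)E_k$. Otherwise $E_{k+1}\le e^{1-\mu\kappa/\eta}$. Hence
$$\mathbb P(h(X_k)\ge0)\le\mathbb EE_k\le\exp\Big(\frac{\mu\max_\Omega h}{\eta}-\frac{\mu\kappa k}{4}\Big)+\frac{4}{\mu\kappa}e^{1-\mu\kappa/\eta},$$
which gives the claim.

(c) Decrease $\kappa$ so that $h_i(X_0)<-\kappa$ for all $i$. By Doob's inequality, with probability $1-O(\sum\eta_k^2)$ all the martingales associated with the $h_i$ stay within $\kappa/4$ of zero. All steps are small when $\sum\eta_k^2$ is small. At a first exit time $n$ we would therefore have $h_i(X_n)>0$ for some $i$. But (5) gives $h_i(X_n)\le-\kappa/2+O(\eta_l)<0$.

(d) Since $1/\eta_k$ is nondecreasing, summation by parts gives
$$\Big|\sum_{k=l}^{n-1}\frac{h(X_{k+1})-h(X_k)}{\eta_k}\Big|\le\frac{2\max_\Omega|h|}{\eta_{n-1}}=o(n).$$
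The claim follows from (3) and the strong law for bounded martingale differences. ∎

**Proof of Theorem 1.** Define
$$W(\theta)=\int_{\theta^b}^{\theta^a}\frac{dx}{f(x)}.$$
This function is $C^1$ and has the sign of $\theta^a-\theta^b$. The properties of $U$ give $U(\theta^a,r)\le U(\theta^b,r)+L(\theta^b-\theta^a)^+$. Together with (2), this shows that for $\theta\in I^A$ and $p\in\mathcal P$,
$$z^a-z^b\le-\Delta/2\quad\text{whenever }\theta^b-\theta^a\le\Delta/(2L).\tag{6}$$
With Luce speeds,
$$\nabla W\cdot\Phi=\lambda(\theta)(z^a-z^b).$$
By A1, $\lambda$ has a lower bound $\lambda_0>0$ on $I^A$. Moreover, $W\ge-\kappa$ implies $\theta^b-\theta^a\le\kappa\max_If$. So whenever play is in $\mathcal P$, the function $W$ satisfies (4) on $\Omega=I^A$ with
$$\kappa=\min\Big\{\frac{\lambda_0\Delta}{2},\ \frac{\Delta}{2L\max_If}\Big\}.$$
Parts 2 and 3 follow from Lemma 1(a) and (b).

For part 1, note that where $W>-\kappa$ the drift inequality holds at all nearby points. It is preserved by limits and convex combinations. Thus $\dot W\le-\kappa$ for almost every $t$ at which $W>-\kappa$. It follows that $W\le-\kappa$ from time $1+\max_\Omega W/\kappa$ on. ∎

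**Proof of Corollary 1.** List the eliminated actions in an order of elimination and argue by induction. Suppose that, almost surely, the actions preceding $a$ are eventually never greedy. Let $b$ strictly dominate $a$ against all profiles that avoid those actions.

For $x\in I$, the bracket in (2) is at least some $\Delta'>0$ on these profiles, and at least some $-B\le0$ on the others. With $N$ players, the others eventually have $p_k$-probability at most $N\varepsilon$. If $N\varepsilon(\Delta'+B)\le\Delta'/2$, then (2) holds with $\Delta=\Delta'/2$ for all such distributions. By Theorem 1, $a$ is eventually never greedy. The induction imposes finitely many bounds on $\varepsilon$. ∎

The next lemma constructs the loop. Write $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 2.** *Let $d\ge3$, assume A2, and suppose the speeds are not Luce. For each $\delta\in(0,1)$ there are actions $a\neq b$, a smooth curve $\Gamma:\mathbb T\to\mathbb R^A$, constants $\rho,M,\kappa>0$, and a continuous map $r$ from the tube $\mathcal T=\{(x,s):\|x-\Gamma(s)\|\le\rho\}$ to $\mathbb R^A$, with the following properties.*

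(i) *$r^b>r^a$ on $\mathcal T$.*

(ii) *If $(x,s)\in\mathcal T$, $\|\theta-x\|\le\rho$ and $\pm(x^c-\Gamma^c(s))\ge\rho/2$, then*
$$\pm\Big(\alpha^c(\theta)\big[U(x^c,r^c(x,s))+V(x)\big]-M\dot\Gamma^c(s)\Big)\le-\kappa .$$

(iii) *There is an arc $J\subset\mathbb T$ of length greater than $1-\delta/2$ such that $a$ is the only greedy action at $\theta$ whenever $s\in J$ and $\|\theta-\Gamma(s)\|\le2\rho$.*

**Proof.** *Step 1: a violation of independence.* Suppose that on tie-free vectors each ratio $\alpha^a/\alpha^b$ depends only on $(\theta^a,\theta^b)$. By A2, all these ratios are given by one continuous function $R(x,x')$, defined for $x\ne x'$. Put $R(x,x)=1$. Since $d\ge3$, we have $R(x,x')R(x',x'')=R(x,x'')$ for all triples.

Set $f(x)=R(x,0)$. Then $f(x)=R(x,x')f(x')$ for all $x'$, and taking $x'\ne x$ shows that $f$ is continuous at $x$. We obtain $\alpha^a(\theta)f(\theta^b)=\alpha^b(\theta)f(\theta^a)$ at tie-free vectors. This identity is linear in $\alpha$, so A2 extends it to all vectors. The speeds are then Luce, a contradiction.

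Hence there are actions $a,b$, tie-free vectors $v,v'$ that agree in coordinates $a$ and $b$, and a number $R_0$ such that
$$\frac{\alpha^a(v')}{\alpha^b(v')}<R_0<\frac{\alpha^a(v)}{\alpha^b(v)}.$$
Exchanging both $a,b$ and $v,v'$ if necessary, we may assume $v^a>v^b$.

*Step 2: the loop.* Call a direction $g\in\mathbb R^A$ *admissible* on a set if there are $\zeta\in\mathbb R$ and $\mu>0$ such that, for all $\theta$ in the set,
$$g^a\le\alpha^a(\theta)(\zeta-2\mu),\qquad g^b\ge\alpha^b(\theta)(\zeta+2\mu).\tag{7}$$
Positive multiples of admissible directions are admissible. With $\mathbf 1_a,\mathbf 1_b$ the unit vectors, put $t=R_0\mathbf 1_a+\mathbf 1_b$ and $t'=\mathbf 1_b-\mathbf 1_a$. We use three facts.

- At $v$ we have $t^a/\alpha^a<t^b/\alpha^b$. By continuity, $t$ is admissible on a ball around $v$.
- At $v'$ the inequality is reversed. So all directions close enough to $-t$ are admissible on a fixed ball around $v'$.
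- Any direction with $g^a<0<g^b$ is admissible on $\mathbb R^A$, with $\zeta=0$, because speeds are at most one.

Let $v''$ agree with $v$ in coordinates $a,b$ and have all other coordinates below $v^b$. Consider the closed polygon
$$v\to v+ht\to v'+ht+h't'\to v'-3h't'\to v''-2h't'\to v''-h't'\to v.$$
Take $h>0$ small and then $h'>0$ much smaller. The first edge has direction $ht$ and lies inside the ball around $v$. The third has direction $-ht-4h't'$ and lies inside the ball around $v'$. The other four have $(g^a,g^b)=(-h',h')$. So each edge's direction is admissible on a neighborhood of that edge. On the fifth edge, $a$ is the only greedy action.

Parametrize the polygon by $\mathbb T$, with constant velocity on each edge, giving the fifth edge time greater than $1-\delta/2$. Then (7) holds for the velocity, with a piecewise constant $\zeta(s)$ and a common $\mu$, at all $\theta$ within a fixed distance of the current point.

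Convolve the curve and $\zeta$ with the same narrow smooth probability kernel, and call the results $\Gamma$ and $\zeta$. For fixed $\theta$, the inequalities (7) are affine in $(g,\zeta)$, so they survive averaging. For small $\rho$, therefore, (iii) holds, and (7) holds for $(\dot\Gamma(s),\zeta(s))$ whenever $\|\theta-\Gamma(s)\|\le2\rho$.

*Step 3: the payoffs.* Let $\alpha_0>0$ bound the speeds from below within distance $2\rho$ of the curve. Put $\Lambda=\mu+\max|\zeta|+\max\|\dot\Gamma\|/\alpha_0$. Define $Z^c(x,s)$ by the following table, interpolating linearly in $x^c$ between the two columns.

| | $x^c-\Gamma^c(s)\le-\rho/2$ | $x^c-\Gamma^c(s)\ge\rho/2$ |
|---|---|---|
| $c=a$ | $\zeta(s)-\mu$ | $-\Lambda$ |
| $c=b$ | $\Lambda$ | $\zeta(s)+\mu$ |
| other $c$ | $\Lambda$ | $-\Lambda$ |

Then $Z^a\le\zeta-\mu$ and $Z^b\ge\zeta+\mu$ on all of $\mathcal T$. Under the hypotheses of (ii), the inequalities (7) and the choice of $\Lambda$ give $\pm(\alpha^c(\theta)Z^c-\dot\Gamma^c)\le-\alpha_0\mu$.

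Define $r^c(x,s)$ by
$$U(x^c,r^c)+V(x)=MZ^c(x,s).$$
The solution is unique and continuous, because $U$ is continuous and each $U(x,\cdot)$ is an increasing bijection. Property (ii) holds with $\kappa=M\alpha_0\mu$. Finally,
$$U(x^b,r^b)-U(x^b,r^a)\ge M(Z^b-Z^a)-L|x^a-x^b|\ge2M\mu-L|x^a-x^b|.$$
For large $M$ the right side is positive on $\mathcal T$, which gives (i). ∎

**Proof of Theorem 2.** Sufficiency is Theorem 1. For necessity, apply Lemma 2. Let $Y$ be a finite subset of $r(\mathcal T)$ that comes within $\kappa/(2L)$ of each point of $r(\mathcal T)$. The opponent's actions are the elements of $Y$, and $u(c,y)=y^c$. By (i), $b$ strictly dominates $a$.

The opponent keeps a phase with $s_0=0$ and $s_{k+1}=s_k+M\eta_k$. While $(\theta_k,s_k)\in\mathcal T$, he plays a point of $Y$ nearest to $r(\theta_k,s_k)$. The rounding changes each drift by at most $\kappa/2$. By (ii) with $x=\theta$, the tube is a trap for the functions $\pm(\theta^c-\Gamma^c(s))-\rho$. Let $\|\theta_0-\Gamma(0)\|<\rho$. By Lemma 1(c), if $\sum\eta_k^2$ is small, the process stays in $\mathcal T$ forever with probability at least $1-\delta$.

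It remains to count periods on this event. For later use we assume only that the drift $M_k$ of the phase satisfies
$$|M_k-M|\le M\delta/2.\tag{8}$$
Choose a continuous $\psi$ with $0\le\psi\le\mathbf 1_J$ and mean $\bar\psi>1-\delta/2$. The function $\psi-\bar\psi$ has a $C^1$ primitive on $\mathbb T$. By Lemma 1(d), the averages of $(\psi(s_k)-\bar\psi)M_k$ tend to zero. With (8), this gives
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\psi(s_k)\ge\bar\psi-\delta/2>1-\delta .$$
By (iii), Alice is $\delta$-captured. In particular she is not immune. ∎

**Proof of Theorem 3.** We first replace the opponent by a dynamical system that sees only Alice's actions. We then build that system from Q-learners.

*Step 1: an ideal system.* Take the objects of Lemma 2. The system has state $w=(x,\xi)\in\mathbb R^A\times\mathbb R^2$, where $x$ will track Alice's estimates and $\xi$ is a clock. Let $s(\xi)\in\mathbb T$ be the angle of $\xi\neq0$ divided by $2\pi$. Put
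$$K=\big\{w:\ \tfrac12\le|\xi|^2\le\tfrac32,\ (x,s(\xi))\in\mathcal T\big\},\qquad\Omega_0=\{(\theta,w):w\in K,\ \|\theta-x\|\le\rho\},$$
where $|\xi|$ is the Euclidean length.

Write $r(w)=r(x,s(\xi))$ on $K$. Extend $r$ continuously to $\mathbb R^{d+2}$ keeping $r^b>r^a$, by applying Tietze's theorem to $\log(r^b-r^a)$ and to the coordinates other than $a$. For an action $c'$ of Alice, let $F(w,c')$ have components
$$F_{x^c}=m^c(c')\big[r^c(w)-x^c+\gamma\max x\big],\qquad F_\xi=(1-|\xi|^2)\xi+2\pi M\xi^\perp,$$
where $\xi^\perp$ is $\xi$ rotated counterclockwise by a right angle.

Suppose that Alice's expected payoff vector is $r(w)$ and that $w$ has drift $\bar F(w,\theta)=\sum_{c'}\sigma^{c'}(\theta)F(w,c')$. Then each constraint of $\Omega_0$ satisfies (4):

- The drift of $|\xi|^2$ is $2|\xi|^2(1-|\xi|^2)$, which points toward one. The drift of the phase is $M$.
- The drift of $x^c$ is $\alpha^c(\theta)[r^c(w)-x^c+\gamma\max x]$. So Lemma 2(ii) applies to the constraints on $x^c-\Gamma^c(s)$.
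- The drift of $\theta^c-x^c$ is $\alpha^c(\theta)[-(\theta^c-x^c)+\gamma(\max\theta-\max x)]$. When $|\theta^c-x^c|\ge(1+\gamma)\rho/2$, it points toward zero with size at least $\alpha_0(1-\gamma)\rho/2$.

All margins are uniform. Hence there is $\omega>0$ such that these conditions, with smaller margins, and (8) remain true when Alice's expected payoffs and the drift of $w$ are each changed by at most $\omega$.

*Step 2: the game.* Let the responsive learner have policy $\tilde\sigma$, speeds $\tilde\alpha$ and discount factor $\tilde\gamma$. Take $q$ and $j$ from the definition of responsiveness, and let $j^*\ne j$ be the greedy action at $q$. Put
$$\bar\alpha=\tilde\alpha^j(q)>0,\qquad\bar\beta=\frac{\partial\tilde\sigma^j}{\partial\theta^j}(q)\ne0 .$$
We use parameters $\nu,\tau\in(0,1)$ and $n\in\mathbb N$, to be fixed in that order.

For each of the $d+2$ coordinates $i$ of $w$, introduce a group of $n$ opponents. Write the estimates of opponent $\ell$ as $q+\tau v_\ell$. *Define* $w_i$ to be the average of $v^j_\ell$ over group $i$.

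Choose $B$ with $K\subset[-B,B]^{d+2}$. Given a profile $y$, let $\phi_i$ be the fraction of group $i$ that plays $j$. Let $\hat w_i(y)$ be the projection onto $[-B,B]$ of
$$\frac{\phi_i-\tilde\sigma^j(q)}{\tau\bar\beta}.\tag{9}$$
Let $\hat w^\ell$ be the same statistic after replacing $\ell$'s action by $j$. It does not depend on what $\ell$ plays.

Alice's payoff is $u(c,y)=r^c(\hat w(y))$, so $b$ strictly dominates $a$. Put $H_i(w,c)=w_i+F_i(w,c)/\bar\alpha$. When Alice plays $c$, opponent $\ell$ in group $i$ receives from action $j'$ the payoff
$$q^{j'}-\tilde\gamma q^{j^*}+\tau\,\mathbf 1\{j'=j\}\,H_i(\hat w^\ell,c).$$

*Step 3: the trap.* Let $\Omega$ be the set of all players' estimates such that $(\theta,w)\in\Omega_0$ and, for each group $i$ and each $\ell$ in it,
$$|v_\ell^{j'}|\le\nu\quad(j'\ne j),\qquad|v^j_\ell-w_i|\le4\nu .$$
This set is compact, and $\|v_\ell\|\le B+4$ on it. For small $\tau$, action $j^*$ is greedy for every opponent on $\Omega$. The drift of $v_\ell^{j'}$ is then
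$$\tilde\alpha^{j'}(q+\tau v_\ell)\Big[\mathbf 1\{j'=j\}\,\mathbb EH_i(\hat w^\ell,a_k)-v_\ell^{j'}+\tilde\gamma v_\ell^{j^*}\Big],\tag{10}$$
where expectations are conditional on the past. For $j'\ne j$ and $|v_\ell^{j'}|\ge(1+\tilde\gamma)\nu/2$, this drift points toward zero with a uniform margin.

Below, $o(1)$ denotes an error that, for fixed $\nu$, can be made uniformly small on $\Omega$ by taking $\tau$ small and then $n$ large. By differentiability at $q$, the statistic (9) has mean $w_i+O(\nu)+o(1)$, where the constant in $O(\nu)$ depends only on $\tilde\sigma$ and $q$. By independence, its variance is at most $1/(n\tau^2\bar\beta^2)$. Projection does not increase its distance from $w_i$. Therefore
$$\mathbb E\|\hat w-w\|\le O(\nu)+o(1),\qquad\|\hat w^\ell-\hat w\|\le\frac1{n\tau|\bar\beta|}=o(1).\tag{11}$$

The maps $r$ and $H_i$ are bounded and uniformly continuous on the cube, and $\tilde\alpha$ is continuous at $q$. Put $\bar H_i=\mathbb EH_i(\hat w,a_k)$, which is common to group $i$. By (10) and (11), the drift of $v^j_\ell$ is
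$$\bar\alpha\big[\bar H_i-v_\ell^j+\tilde\gamma v_\ell^{j^*}\big]+o(1).\tag{12}$$
Subtract from (12) its average over the group. The drift of $v_\ell^j-w_i$ is then within $2\bar\alpha\nu+o(1)$ of $-\bar\alpha(v^j_\ell-w_i)$. When $|v^j_\ell-w_i|\ge3\nu$, it points toward zero with size at least $\bar\alpha\nu-o(1)$.

The group average of (12) is the drift of $w_i$, and it equals $\bar\alpha(\bar H_i-w_i)+O(\nu)+o(1)$. By (11) and the definition of $H_i$, it differs from $\bar F_i(w,\theta)$ by $o(1)$ plus a term that tends to zero with $\nu$. The same bound holds for the difference between Alice's expected payoffs $\mathbb Er(\hat w)$ and $r(w)$.

Now fix $\nu$, then $\tau$, then $n$, so that these differences are below $\omega$ and all margins above are positive. By Step 1, $\Omega$ is a trap on which (8) holds. We may take (8) to hold with slack by decreasing $\omega$. A small change in the payoffs changes all drifts on $\Omega$ by a uniformly small amount. So both properties, and strict dominance, hold on an open set of games.

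All constraints of $\Omega$ are strict at the point with $\xi=(1,0)$, $\theta=x=\Gamma(0)$, $v^j_\ell=w_i$ and $v^{j'}_\ell=0$ for $j'\neq j$. They are therefore strict on an open set of initial estimates. Lemma 1(c) and the counting argument following (8) show that Alice is $\delta$-captured there. ∎

**Proof of Proposition 1.** Write $R=\alpha^a/\alpha^b$ as a function of $(x,x')=(\theta^a,\theta^b)$. Let $R_1$ be smooth, compactly supported and within $\nu$ of $R$ on $I^2$. Put
$$\tilde R(x,x')=R_1(x,x')-R_1(x',x')+1.$$
Then $\tilde R$ has bounded derivatives, equals one on the diagonal, and is within $2\nu$ of $R$ on $I^2$.

Let $W(\theta)$ be the value at $x'=0$ of the solution of $dx/dx'=\tilde R(x,x')$ through $(\theta^a,\theta^b)$. This function is $C^1$, with $\partial_aW>0$ and $\partial_bW=-\tilde R\,\partial_aW$. The diagonal is a solution, so $W$ has the sign of $\theta^a-\theta^b$. By (1),
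$$\nabla W\cdot\Phi=\partial_aW\,\big[\alpha^a(z^a-z^b)+(R-\tilde R)\,\alpha^bz^b\big].$$
By (6), A1 and the boundedness of $z^b$, for small $\nu$ the bracket is below a negative constant whenever $\theta^b-\theta^a\le\Delta/(2L)$. Elsewhere on $I^2$ we have $W<-\frac{\Delta}{2L}\min_{I^2}\partial_aW$. So $W$ satisfies (4) for some $\kappa>0$, and the proof of Theorem 1 applies. ∎

**Proof of Proposition 2.** The function in the proof of Theorem 1 is now $W=(e^{-\beta\theta^b}-e^{-\beta\theta^a})/\beta$. By Lemma 1(a), the estimates eventually remain in $\Omega=\{\theta\in I^A:W\le-\kappa/2\}$. The function $h=\log(-W)$ is smooth near this set.

Put $x=\sigma^a/\sigma^b=e^{\beta(\theta^a-\theta^b)}$ and $x_0=e^{-\beta\Delta}$. On $\Omega$, both lie in $(0,1)$. Since $z^b-z^a\ge\Delta+\theta^a-\theta^b$,
$$\nabla h\cdot\Phi=\frac{\beta\sigma^a(z^b-z^a)}{1-x}\ \ge\ \sigma^b\,\frac{x\log(x/x_0)}{1-x}\ \ge\ \sigma^b\,\frac{x-x_0}{1-x}\ \ge\ \frac{\sigma^a-x_0\sigma^b}{1-x_0}.$$
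The second inequality is $\log t\ge1-1/t$. The third holds because
$$\frac{x-x_0}{1-x}-\frac{x-x_0}{1-x_0}=\frac{(x-x_0)^2}{(1-x)(1-x_0)}\ge0.$$
By Lemma 1(d), the averages of $\sigma^a(\theta_k)-x_0\sigma^b(\theta_k)$ have upper limit at most zero. The strong law for bounded martingale differences lets us replace these probabilities by realized frequencies. ∎
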